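# Optimal variance reduction of estimators arising from Metropolis-within-Gibbs algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

A Metropolis-within-Gibbs sampler for a latent variable model alternates an exact draw of the latent variables with a Metropolis–Hastings update of the parameter. Importance weights for the accepted parameter values involve the marginal density of the parameter, which is usually unknown. We estimate this density from the run itself by matrix scaling. We assume that the joint density is positive, that each latent block has finite chi-square information with the parameter, and that the sampler has a spectral gap. A further moment condition is used when there are several conditionally independent blocks.

On general state spaces, the resulting estimator is asymptotically normal. Its variance does not depend on the proposal, is at most half that of the exact Gibbs sampler, and can be exponentially smaller. The estimator is locally asymptotically minimax among methods that learn about the latent space only through the conditional draws. We also determine the best variance when the parameter values are chosen by an adaptive rule, and show that a tilted sampler approaches it. For Lipschitz factors bounded above and below on a bounded parameter set, we give a finite-sample bound that requires no mixing. All comparisons are per iteration, and the weights have quadratic cost.

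*Key words and phrases:* Metropolis-within-Gibbs, estimated weights, matrix scaling, asymptotic efficiency, variance reduction.

## 1 Introduction

Markov chain Monte Carlo estimators are usually plain averages along a simulated path, and their variance reflects the autocorrelations of that path. For the Metropolis–Hastings (MH) algorithm, Malefaki and Iliopoulos (2008) proposed to reweight the accepted states instead. The weight of a state $x$ is the target density at $x$ divided by the average, over the run, of the density of moving to $x$. Iliopoulos and Malefaki (2013) computed the asymptotic variance of this estimator on a finite state space, and their formula contains no series of autocovariances.

They close by suggesting the same device for Metropolis-within-Gibbs samplers, on the evidence of simulations. In that setting, however, the numerator of the weight is a marginal density, and such samplers are mostly used because the marginal is intractable. We determine how much variance can be removed when the marginal has to be estimated too.

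Let $y\in\mathcal Y$ be a parameter and $u=(u^1,\dots,u^J)$ a vector of latent blocks, all in standard Borel spaces. The target is

$$\pi(du,dy)\propto f_0(y)\prod_{j=1}^J f_j(u^j,y)\,\mu_j(du^j)\,dy,$$

where the $f_j$ are known, strictly positive functions, and $\mu_j$ and $dy$ are $\sigma$-finite measures. The case $J=1$ covers every positive joint density. The marginal density of the parameter is

$$\pi_Y(y)\propto f_0(y)\prod_{j=1}^J Z_j(y),\qquad Z_j(y)=\int f_j(u^j,y)\,\mu_j(du^j)<\infty .$$

Given $Y_t$, the sampler draws $U_t$ from $\pi(\cdot\mid Y_t)$. It then moves from $Y_t$ to $Y_{t+1}$ by a Markov kernel that leaves $\pi(\cdot\mid U_t)$ invariant. We have in mind an MH step with proposal $q(\cdot\mid U_t,Y_t)$, but exact and nonreversible updates are allowed. Let $K$ be the transition operator of $(Y_t)$, and let $\sigma^2_{MH}(h)$ be the asymptotic variance of $n^{-1}\sum_{t=1}^n h(Y_t)$.

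For $(U,Y)\sim\pi$, define

$$R_j\chi(u^j)=E\{\chi(Y)\mid U^j=u^j\},\qquad P_j=R_j^*R_j .$$

Define $P$ in the same way with the whole vector $U$ in place of $U^j$. Then $P$ is the transition operator of $(Y_t)$ under the exact Gibbs sampler. Write $h_0=h-E_\pi(h)$, and let $L_0^2$ be the centered functions in $L^2(\pi_Y)$. The ergodic mean of the exact Gibbs sampler has asymptotic variance

$$\sigma_G^2(h)=\mathrm{Var}_\pi(h)+2\sum_{m\ge1}\langle h_0,P^mh_0\rangle$$

(Liu et al., 1994). Under conditions (A1)–(A3) below, we construct an estimator with asymptotic variance

$$\sigma_*^2(h)=\sum_{j=1}^J\sum_{m\ge1}\langle h_0,P_j^mh_0\rangle\;\le\;\tfrac12\{\sigma_G^2(h)-\mathrm{Var}_\pi(h)\}. \tag{1}$$

The update of $Y$ does not appear in (1), and the latent blocks contribute one at a time. We also prove that (1) cannot be improved without further knowledge of the measures $\mu_j$.

Earlier methods for improving such samplers include Rao–Blackwellization (Gelfand and Smith, 1990; Douc and Robert, 2011) and control variates (Dellaportas and Kontoyiannis, 2012). The importance sampling estimators of Rudolf and Sprungk (2020) and Schuster and Klebanov (2021) require the density of the variable being reweighted, up to a constant. Greenwood et al. (1998) obtained information bounds for exact Gibbs samplers when nothing is known about the target. Our bounds use instead the model of Kong et al. (2003), in which the functions are known and the dominating measure is not.

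The estimating equations below are not new. They are those of Vardi (1985), and they reappear in Geyer (1994), Kong et al. (2003) and Shirts and Chodera (2008). The limit and optimality theory that we know for them concerns a fixed finite set of parameter values (Gill et al., 1988; Tan, 2004, 2017). Papaspiliopoulos et al. (2026) estimate a marginal likelihood function by a grid-based method and relate it to the Gibbs sampler. Multiplying blockwise estimates follows the product-form idea of Kuntz et al. (2022).

The same equations occur in entropic optimal transport, where González-Sanz and Hundrieser (2023) prove limit theorems for independent samples and bounded $\log f_j$. Harchaoui et al. (2020) find the corresponding linear term for a different statistic, for independent samples under a square integrability condition. Here there may be a single latent draw for each parameter value, each parameter value depends on earlier draws, and the likelihood ratios are unbounded.

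Section 2 defines the estimator and states the results. Section 3 gives examples and Section 4 discusses limitations. The proofs are in the Appendix.

## 2 Estimation of the weights and main results

We apply the weighting rule described above to the latent draws. The density of drawing $u^j$ at time $s$ is $f_j(u^j,Y_s)/Z_j(Y_s)$. Replacing $Z_j$ by the estimate that the weights themselves provide gives

$$\hat w_{tj}=\Big\{\sum_{s=1}^n\frac{f_j(U_t^j,Y_s)}{\hat Z_j(Y_s)}\Big\}^{-1},\qquad \hat Z_j(y)=\sum_{t=1}^n\hat w_{tj}f_j(U_t^j,y). \tag{2}$$

These equations say that the matrix with entries $\hat w_{tj}f_j(U^j_t,Y_s)/\hat Z_j(Y_s)$ is doubly stochastic. By Sinkhorn (1964), a positive square matrix has such a scaling, unique up to a common factor, and alternate normalization of rows and columns converges to it. Put

$$\hat\pi_Y(y)\propto f_0(y)\prod_{j=1}^J\hat Z_j(y),\qquad \hat h_*=\int h(y)\hat\pi_Y(y)\,dy .$$

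Let $\pi_j$ be the law of $U^j$, and let $k_j$ be the density of $(U^j,Y)$ with respect to $\pi_j\otimes\pi_Y$. We use three conditions.

**(A1)** $h\in L^2(\pi_Y)$, and $k_j\in L^2(\pi_j\otimes\pi_Y)$ for every $j$.

**(A2)** $I-K$ has a bounded inverse on $L_0^2$, and $Y_1$ has a density with respect to $dy$.

**(A3)** If $J\ge2$, then $h\in L^{2+\epsilon}(\pi_Y)$ for some $\epsilon>0$, and $E\|k_j(U^j,\cdot)\|_{L^p(\pi_Y)}<\infty$ for all $j$ and all $p<\infty$.

The condition on $k_j$ in (A1) says that $P_j$ has finite trace. For an MH step, $K$ is reversible and the first part of (A2) says that it has a spectral gap. This holds for geometrically ergodic samplers (Roberts and Rosenthal, 1997).

Define

$$a_*(u)=\sum_{j=1}^J\{R_j(I-P_j)^{-1}h_0\}(u^j),\qquad D_t=a_*(U_t)-E\{a_*(U_t)\mid Y_t\}.$$

**Theorem 1.** *Assume (A1)–(A3). Then $\hat\pi_Y$ and $\hat h_*$ are well defined with probability tending to one, and the following hold.*

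*(a) $\int|\hat\pi_Y-\pi_Y|\,dy=O_p(n^{-1/2})$.*

*(b) With $\sigma_*^2(h)$ as in (1),*
$$n^{1/2}\{\hat h_*-E_\pi(h)\}=n^{-1/2}\sum_{t=1}^nD_t+o_p(1)\xrightarrow{d}\mathcal N(0,\sigma_*^2(h)).$$

*(c) The inequality in (1) holds, with equality if $J=1$. Moreover, $\sigma_*^2(h)\le\sigma^2_{MH}(h)$.*

*(d) Let $W_1,\dots,W_N$ be iid from a positive density $g$, independently of the run. Suppose that $n/N\to c\in[0,\infty)$ and $\sigma_g^2=\int h_0^2\pi_Y^2/g\,dy<\infty$. Then the average of the $h(W_i)$ with weights proportional to $\hat\pi_Y(W_i)/g(W_i)$ is asymptotically normal at rate $n^{1/2}$, with variance $\sigma_*^2(h)+c\sigma_g^2$.*

The $D_t$ are martingale differences however $Y$ is updated, and this is why the proposal drops out. The same term measures the effect of estimating the marginal in a weighted average of the visited states.

**Proposition 1.** *Assume (A1) and (A2). Let $\omega_s=\omega_{n,s}\ge0$ be random weights such that $n^{-1}\sum_s\omega_s\chi(Y_s)\xrightarrow{p}E_\pi(\chi)$ for every $\chi\in L^1(\pi_Y)$, and $n^{-1}\sum_s\omega_s^2\{1+h(Y_s)^2\}=O_p(1)$. Multiplying each $\omega_s$ by $\prod_j\hat Z_j(Y_s)/Z_j(Y_s)$ changes $\sum_s\omega_sh(Y_s)/\sum_s\omega_s$ by $n^{-1}\sum_tD_t+o_p(n^{-1/2})$.*

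For finite $\mathcal Y$, this applies to the weights of Iliopoulos and Malefaki (2013, Section 4). With the true marginal, their error is asymptotically linear in the numbers of accepted moves to each state minus the corresponding compensators. These increments are centered given $(U_t,Y_t)$, so they are uncorrelated with $D_t$. Estimating the marginal therefore adds exactly $\sigma_*^2(h)$ to their variance per iteration.

We turn to optimality. Call $a(u)=\sum_ja_j(u^j)$ *additive*, and put

$$\gamma(a)=E\{a(U)h_0(Y)\},\qquad v_a(y)=\mathrm{Var}\{a(U)\mid Y=y\}.$$

Let $\mathcal A$ be the set of additive functions with bounded components that are not almost surely constant. For $a\in\mathcal A$, replacing each $\mu_j$ by $e^{sa_j}\mu_j$ gives a perturbed target, under which $h$ has mean $\theta_{a,s}$, say. The functions $f_j$ and the conditional law of $Y$ given $U$ do not change.

A *rule* chooses each $Y_t$ from the earlier draws and from auxiliary random numbers, and then receives an exact draw $U_t$ given $Y_t$. We require each $Y_t$ to have a density with respect to $dy$. An estimator $T_n$ is any measurable function of the first $n$ draws and the auxiliary numbers. The rule and the estimator may be tailored to $\pi$, but they are not told the perturbation. Fix a bounded, continuous, even loss $\ell\ge0$ that is nondecreasing on $[0,\infty)$, and define

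$$\mathcal R(T)=\sup_{a\in\mathcal A,\,c>0}\ \liminf_{n\to\infty}\ \sup_{|s|\le cn^{-1/2}}E_{a,s}\,\ell\{n^{1/2}(T_n-\theta_{a,s})\}.$$

A *tilt* is a function $\tau(y)$ with $\log\tau$ bounded and $E_\pi(\tau)=1$. A rule has *design* $\tau$ if $n^{-1}\sum_t\chi(Y_t)\xrightarrow{p}E_\pi(\tau\chi)$ for every bounded $\chi$ in the unperturbed model. Every sampler satisfying (A2) has design $1$. Set

$$V(\tau)=\sup_{a\in\mathcal A}\frac{\gamma(a)^2}{E_\pi(\tau v_a)},\qquad V_{\min}=\sup_{a\in\mathcal A}\frac{\gamma(a)^2}{\operatorname{ess\,sup}v_a},$$

and let $\zeta$ be a standard normal variable.

**Theorem 2.** *Assume (A1)–(A3).*

*(a) For every rule with design $\tau$ and every estimator, $\mathcal R(T)\ge E\ell\{V(\tau)^{1/2}\zeta\}$. Moreover, $V(1)=\sigma_*^2(h)$, and the estimator of Theorem 1 attains the bound.*

*(b) For every rule and every estimator, $\mathcal R(T)\ge E\ell(V_{\min}^{1/2}\zeta)$.*

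*(c) Suppose that $Y$ is updated by an MH step. Run the sampler with the same proposal and with target $\tau(y)\pi(du,dy)$, and compute $\hat h_*$ from the original $f_0,\dots,f_J$. Then $n^{1/2}\{\hat h_*-E_\pi(h)\}\xrightarrow{d}\mathcal N(0,V(\tau))$, and the bound in (a) is attained. Furthermore, $\inf_\tau V(\tau)=V_{\min}$.*

Part (a) covers the use of rejected proposals, over-relaxed or nonreversible updates of $Y$, and all control variates derived from the law of $Y$ given $U$. Tilting is the umbrella sampling of Torrie and Valleau (1977), and the last identity is a duality of the kind introduced by Elfving (1952).

When the conditional laws of each single block overlap uniformly, the sampler need not converge at all. Note that factors of $f_j$ depending on only one argument can be absorbed into $\mu_j$ or $f_0$ without changing $\hat\pi_Y$.

**Theorem 3.** *Let $\mathcal Y\subset[0,1]^d$ and $0<\delta\le1/2$. Suppose that $\delta\le f_j\le1$ and $|f_j(u^j,y)-f_j(u^j,y')|\le\Lambda|y-y'|_\infty$ for $1\le j\le J$. There is a universal constant $C$ such that, for every rule and every $n$,*
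$$E\sup_y\Big|\log\frac{\hat\pi_Y(y)}{\pi_Y(y)}\Big|\le C\delta^{-6}(1+\Lambda d^{1/2})\,\frac{J}{n^{1/2}} .$$

The computation does not use the proposal density.

**Algorithm 1.** (*Calculation of $\hat h_*$*)

*Step 1:* For each $j$, evaluate $f_j(U_t^j,Y_s)$ for $1\le t,s\le n$.

*Step 2:* Starting from $\hat w_{tj}=1$, alternate the two equations in (2) until convergence.

*Step 3:* Integrate $h$ against $\hat\pi_Y$, by quadrature or as in Theorem 1(d).

## 3 Examples

### 3.1 Random walk step: Normal target distribution

Under $\pi$, let $Y\sim\mathcal N(0,1)$ and $U^j\mid Y\sim\mathcal N(b_jY,1)$. Put $S=\sum_jb_j^2$ and $h(y)=y$. Then $P_jh=b_j^2h/(1+b_j^2)$ and $Ph=Sh/(1+S)$. A normal random walk step of standard deviation $\theta$ satisfies $\langle h,(I-K)h\rangle\le\theta^2/2$, and Jensen's inequality gives the first row below.

| Estimator | Asymptotic variance |
|---|---|
| Ergodic mean, random walk step | at least $4/\theta^2-1$ |
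| Ergodic mean, exact Gibbs | $1+2S$ |
| Rao–Blackwellized mean, exact Gibbs | $S(1+2S)/(1+S)$ |
| $\hat h_*$, any $\theta>0$ | $S$ |

Here $a_*(u)=\sum_jb_ju^j$ has constant conditional variance, so $V_{\min}=S$. A badly tuned sampler, once reweighted, is therefore asymptotically optimal among all rules. The conditions are verified in the next example.

### 3.2 Random walk step: Log-concave hierarchical models

Let $\pi$ have Lebesgue density proportional to $e^{-\Psi}$, with $mI\le\nabla^2\Psi\le MI$ and $m>0$. An example is the binomial logit model with intercepts $U^j\sim\mathcal N(Y,1)$ and a prior for $Y$ satisfying bounds of the same kind. Its $Z_j$ have no closed form.

Taylor's inequality gives $\pi(u\mid y)\le C\exp\{-|\nabla_u\Psi|^2/(2M)\}$, and similarly for $\pi(y\mid u)$. Hence the density $k$ of $(U,Y)$ with respect to the product of its marginals satisfies

$$\|k\|^2=\iint\pi(u\mid y)\pi(y\mid u)\,du\,dy\le C\iint e^{-|\nabla\Psi|^2/(2M)}\,du\,dy<\infty .$$

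Each $k_j$ is square integrable as well, since chi-square divergence decreases under marginalization. The density of $U^j$ given $Y$ is bounded by the same Taylor argument, so $E\|k_j(U^j,\cdot)\|_p\le C\int\pi_j(x)^{1/p}dx<\infty$. Thus (A1) and (A3) hold for every $h\in L^{2+\epsilon}(\pi_Y)$.

The operator $P$ is compact and $k>0$, so $P$ has a spectral gap. A normal random walk step has a gap of at least some $c>0$ depending only on $m$, $M$, $\theta$ and the dimension (Andrieu et al., 2024). Averaging Dirichlet forms over $U$ gives $I-K\ge c(I-P)$, and hence the gap required in (A2).

The conditions persist when the $f_j$ are multiplied by factors bounded above and below, so multimodal targets are also covered.

### 3.3 Any step: A model indicator

Let $Y$ be uniform on $\{0,1\}$ under $\pi$, and let $h(y)=y$. Given $Y=y$, let the $U^j$ be iid with density $p_y$. Suppose that $p_1/p_0$ is bounded above and below, and that $b=\int(p_0p_1)^{1/2}<1$.

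In stationarity, any invariant update changes $Y$ with probability at most $\int\min(p_0^{\otimes J},p_1^{\otimes J})\le b^J$. The ergodic mean therefore has error $1/2$ with probability at least $1-nb^J$.

Put $\lambda=1-\int2p_0p_1/(p_0+p_1)$, the nontrivial eigenvalue of each $P_j$. The same formula shows that the nontrivial eigenvalue of $P$ is at least $1-b^J$. Consequently,

$$\sigma_G^2(h)\ge\frac{b^{-J}}4,\qquad \sigma_*^2(h)=\frac{J\lambda}{4(1-\lambda)}.$$

This exponential gain is not only asymptotic. By Theorem 3, $E|\hat h_*-1/2|\le CJn^{-1/2}$ for all $n$, with $C$ independent of $J$.

### 3.4 Tilted sampler: A rare intermediate state

Let $J=1$, $U\in\{-1,1\}$, $Y\in\{-1,0,1\}$ and $h(y)=y$. For $0<\epsilon<1/2$, take $\pi_Y(0)=\epsilon$ and $\pi_Y(\pm1)=(1-\epsilon)/2$. Let $U$ be uniform when $Y=0$, and equal to $Y$ with probability $1-\epsilon$ otherwise. Every function of $u$ is affine, so

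$$V_{\min}/\sigma_*^2(h)=\epsilon+4\epsilon(1-\epsilon)^2\le5\epsilon .$$

Thus tilting can give an arbitrarily large further gain.

## 4 Discussion

Under (A1)–(A3), estimated weights remove the whole effect of the Metropolis step from the asymptotic variance. What remains is the cost of learning the marginal from the latent draws. For $J=1$ this cost is the sum of the positive-lag autocovariances of the exact Gibbs sampler, and Theorem 2 shows that it cannot be avoided.

The results have several limitations.

- Efficiency is measured per latent draw. Step 1 and each pass of Step 2 cost order $Jn^2$, and Step 3 is an integral over $\mathcal Y$. The method suits problems with expensive latent draws and a parameter of low dimension. We make no claim about running time and report no simulations.
- The lower bounds do not cover methods that use analytic knowledge of the $\mu_j$, such as integration by parts in $u$.
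- A nearly optimal tilt depends on $\pi$ and $h$, and we have not studied its estimation.

It remains open whether (2) is efficient when $k_j$ is not square integrable.

## Appendix: Proofs

### A.1 Preliminaries

Under (A2), the law of the run is absolutely continuous with respect to the stationary law. Statements of convergence in probability, including the hypotheses of the martingale central limit theorem, therefore carry over from the stationary case. In A.1–A.3 the run is taken to be stationary and indexed by the integers. The constant $C$ does not depend on $n$ or on the functions being averaged.

Put $\mathcal F_t=\sigma(Y_s,U_{s-1}:s\le t)$ and $\mathcal G_t=\sigma(Y_s,U_s:s\ge t)$. Both $(U_t,Y_t)$ and $(U_t,Y_{t+1})$ have law $\pi$. The Markov property gives three facts.

**(F1)** Given $\mathcal F_t$, $U_t$ has law $\pi(\cdot\mid Y_t)$.

**(F2)** Given $\mathcal G_{t+1}$, $U_t$ has law $\pi(\cdot\mid Y_{t+1})$.

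**(F3)** Given $U_t^j=x$, the sequence $Y_{t+1},Y_{t+2},\dots$ is a $K$-chain and $Y_t,Y_{t-1},\dots$ is a $K^*$-chain. Each starts from the $\pi_Y$-density $k_j(x,\cdot)$.

For centered $\phi\in L^2(\pi)$,

$$E\Big|\sum_{t=1}^n\phi(U_t,Y_t)\Big|^2\le Cn\|\phi\|^2. \tag{3}$$

Indeed, $\phi-E(\phi\mid Y)$ contributes martingale differences. By (A2), $E(\phi\mid Y)=F-KF$ with $\|F\|\le C\|\phi\|$, and this contributes a martingale and two boundary terms. Summing over coordinates extends (3) to Hilbert space valued functions. Approximation by simple functions then gives the weak law of large numbers for all Bochner integrable functions.

For $\chi\in L_0^2$,

$$\|(I-K)\chi\|^2\le E\{\chi(Y_2)-\chi(Y_1)\}^2\le4E\,\mathrm{Var}\{\chi(Y)\mid U\}=4\langle\chi,(I-P)\chi\rangle .$$

So $P$ has norm less than one on $L_0^2$. The same holds for $P_j$, because $0\le P_j\le P$.

For additive $a,b$ with square integrable components, conditional independence gives

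$$\mathcal I(a,b):=E\,\mathrm{Cov}\{a(U),b(U)\mid Y\}=\sum_j\langle a_j,(I-R_jR_j^*)b_j\rangle .$$

Since $(I-R_jR_j^*)R_j=R_j(I-P_j)$,

$$\mathcal I(a,a_*)=\gamma(a),\qquad ED_1^2=\mathcal I(a_*,a_*)=\gamma(a_*)=\sigma_*^2(h). \tag{4}$$

The Cauchy–Schwarz inequality now yields

$$\sigma_*^2(h)=\sup_a\gamma(a)^2/\mathcal I(a,a). \tag{5}$$

Truncating the components of $a$ does not increase $v_a$, and $\gamma$ converges as the truncation level grows. Thus (5), $V(\tau)$ and $V_{\min}$ have the same values over bounded and over square integrable components.

### A.2 Two lemmas

Fix a block and omit its index, writing $\pi_U$ for its law. Put $H=k-1$. For vectors, $|\cdot|$ is the unnormalized Euclidean norm and $\mathbf 1$ is the vector of ones. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms.

**Lemma 1.** *Let $\Phi\in L^2(\pi_U\otimes\pi_Y)$ have mean zero in each variable, and let $B$ be the $n\times n$ matrix with entries $\Phi(U_t,Y_s)/n$. For every $\eta>0$,*
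$$\limsup_{n\to\infty}\Pr\big(\|B\|_F+|B\mathbf 1|+|B^T\mathbf 1|>\eta\big)\longrightarrow0\quad\text{as }\|\Phi\|\to0 .$$

*Proof.* The entries may have infinite variance, so we use the convex function $\psi(x)=x^2$ for $|x|\le1$ and $\psi(x)=2|x|-1$ otherwise. It satisfies $\psi(x)\le\min(x^2,2|x|)$ and

$$\psi(x+z)\le2\psi(x)+2\psi(z),\qquad \psi(x+z)\le\psi(x)+\psi'(x)z+2\psi(z).$$

The last inequality follows from $|\psi'(x+z)-\psi'(x)|\le2\psi'(|z|)$. Together with Jensen's inequality, these show that an integrable sequence $X_i$ adapted to a filtration $\mathcal H_i$ obeys

$$E\psi\Big(\sum_i\{X_i-E(X_i\mid\mathcal H_{i-1})\}\Big)\le8\sum_iE\psi(X_i). \tag{6}$$

Also, $\sum_i\psi(x_i)\le1$ implies $\sum_ix_i^2=\sum_i\psi(x_i)$. By Markov's inequality, a Euclidean norm is therefore small in probability whenever the corresponding sum of values of $\psi$ has small mean.

Let $G\in L^2(\pi_U\otimes\pi_Y)$ be nonnegative. On $L_0^2$, the operators $\sum_{i<m}K^i=(I-K^m)(I-K)^{-1}$ and their adjoints are bounded uniformly in $m$. Thus (F3) gives

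$$\sum_{s=0}^{n+1}E\{G(U_t,Y_s)\mid U_t=u\}\le(n+2)\int G(u,\cdot)\,d\pi_Y+C\|k(u,\cdot)\|\,\|G(u,\cdot)\| .$$

Integrate over $u$, sum over $t$, and take $G=\psi(\Phi/n)$. Since $n\psi(\Phi/n)\to0$ in $L^2$ by dominated convergence,

$$\limsup_n\sum_{t=1}^n\sum_{s=0}^{n+1}E\psi\{\Phi(U_t,Y_s)/n\}\le\|\Phi\|^2. \tag{7}$$

This holds for every square integrable $\Phi$, and it controls $\|B\|_F$.

*Row sums.* Let $\Phi^+=(I-K)^{-1}\Phi$ and $\Phi^-=(I-K^*)^{-1}\Phi$, with the operators acting on $y$. By (F3), each $(U_t,Y_s)$ has a density with respect to $\pi_U\otimes\pi_Y$. So, almost surely,

$$\sum_{s=t+1}^n\Phi(U_t,Y_s)=\Phi^+(U_t,Y_{t+1})-\Phi^+(U_t,Y_{n+1})+\sum_{s=t+1}^n\{\Phi^+(U_t,Y_{s+1})-K\Phi^+(U_t,Y_s)\}.$$

The last sum is a martingale. The sum over $s\le t$ has the same decomposition in reversed time, with $\Phi^-$. Applying (6), and then (7) to $\Phi^\pm$, gives $\limsup_n\sum_tE\psi\{(B\mathbf 1)_t\}\le C\|\Phi\|^2$.

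*Column sums.* Fix $s$. For $t\ge s$, center $\Phi(U_t,Y_s)$ given $\mathcal F_t$. By (F1), its conditional mean is $\langle\Phi(\cdot,Y_s),H(\cdot,Y_t)\rangle$. For $t<s$, center it given $\mathcal G_{t+1}$. By (F2), its conditional mean is $\langle\Phi(\cdot,Y_s),H(\cdot,Y_{t+1})\rangle$.

The centered terms form a forward and a backward martingale, and (6) and (7) control them as before. The conditional means contribute the vector with entries

$$n^{-1}\Big\langle\Phi(\cdot,Y_s),\,H(\cdot,Y_s)+\sum_{t=2}^nH(\cdot,Y_t)\Big\rangle .$$

Its norm is at most

$$\Big\{n^{-1}\sum_s\|\Phi(\cdot,Y_s)\|^2\Big\}^{1/2}n^{-1/2}\Big\{\max_s\|H(\cdot,Y_s)\|+\Big\|\sum_{t=2}^nH(\cdot,Y_t)\Big\|\Big\}.$$

By (3) and $E\max_s\|H(\cdot,Y_s)\|^2\le n\|H\|^2$, this has mean at most $C\|\Phi\|$. ∎

The next lemma uses local strong convexity of the dual scaling problem, an idea also used by Rigollet and Stromme (2025).

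**Lemma 2.** *Let $A$ be a positive $n\times n$ matrix with $\|A-n^{-1}\mathbf 1\mathbf 1^T\|\le1-\kappa$, where $0<\kappa\le1$. Suppose that $|(A\mathbf 1-\mathbf 1,\,A^T\mathbf 1-\mathbf 1)|\le\eta$ for some $0<\eta\le\kappa/14$. Then there are vectors $\alpha,\beta$ with $\sum_t\alpha_t=0$ and $|(\alpha,\beta)|\le7\eta/\kappa$ such that $(e^{\alpha_t}A_{ts}e^{\beta_s})$ is doubly stochastic.*

*Proof.* Consider the convex function

$$Q(\alpha,\beta)=\sum_{t,s}A_{ts}e^{\alpha_t+\beta_s}-\sum_t\alpha_t-\sum_s\beta_s .$$

Let $\sum_t\alpha_t=0$ and $|(\alpha,\beta)|=r:=7\eta/\kappa\le1/2$. Then $|\alpha_t+\beta_s|\le1$ and

$$\sum_{t,s}A_{ts}(\alpha_t+\beta_s)^2\ge(1-\eta)r^2-2(1-\kappa)|\alpha||\beta|\ge(\kappa-\eta)r^2 .$$

Since $e^x\ge1+x+x^2/3$ on $[-1,1]$, we obtain $Q(\alpha,\beta)-Q(0,0)\ge-\eta r+(\kappa-\eta)r^2/3>0$. Hence $Q$, restricted to $\sum_t\alpha_t=0$, has a minimum inside this sphere. As $Q(\alpha+c\mathbf 1,\beta-c\mathbf 1)=Q(\alpha,\beta)$, that point is an unrestricted critical point. Its critical equations are the assertion. ∎

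### A.3 Proofs of Theorem 1 and Proposition 1

We continue with one block. The function $k(u,y)$ is $f(u,y)/Z(y)$ times a function of $u$. Hence $\hat r=\hat Z/Z$ satisfies

$$\hat r(y)=n^{-1}\sum_te^{\hat\alpha_t}k(U_t,y),\qquad \hat r(Y_s)=e^{-\hat\beta_s},$$

where $\hat\alpha,\hat\beta$ scale $A=(k(U_t,Y_s)/n)$ to a doubly stochastic matrix. We fix the free constant by $\sum_t\hat\alpha_t=0$.

Take the singular value decomposition $H(u,y)=\sum_l\rho_l\phi_l(u)\chi_l(y)$, with $\sum_l\rho_l^2<\infty$ and $\rho:=\sup_l\rho_l<1$. We truncate it after $L$ terms, as in Koltchinskii and Giné (2000). Write $X=\tilde o(1)$ if $\lim_L\limsup_n\Pr(|X|>\eta)=0$ for every $\eta>0$. Write $X=\tilde O(1)$ for boundedness in probability in the same iterated sense. A quantity that is $\tilde o(1)$ and does not depend on $L$ is $o_p(1)$.

**An approximate scaling.** Let $\boldsymbol\phi_l=(\phi_l(U_t))_t$ and $\boldsymbol\chi_l=(\chi_l(Y_s))_s$, with averages $\bar\phi_l$ and $\bar\chi_l$. By Lemma 1,

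$$A=n^{-1}\mathbf 1\mathbf 1^T+n^{-1}\sum_{l\le L}\rho_l\boldsymbol\phi_l\boldsymbol\chi_l^T+B,\qquad \|B\|_F+|B\mathbf 1|+|B^T\mathbf 1|=\tilde o(1). \tag{8}$$

For fixed $L$, the vectors $n^{-1/2}\mathbf 1,n^{-1/2}\boldsymbol\phi_1,\dots,n^{-1/2}\boldsymbol\phi_L$ are asymptotically orthonormal by the law of large numbers. Their largest entries tend to zero in probability, by stationarity and square integrability. The same holds for the $\boldsymbol\chi_l$. In particular, $\|A-n^{-1}\mathbf 1\mathbf 1^T\|\le\rho+\tilde o(1)$.

Define $x_l,z_l$ by

$$x_l=-\rho_l(\bar\chi_l+z_l),\qquad z_l=-\rho_l(\bar\phi_l+x_l). \tag{9}$$

Solving these equations and using (3) gives

$$z_l=-\frac{\rho_l}{1-\rho_l^2}(\bar\phi_l-\rho_l\bar\chi_l),\qquad nE(x_l^2+z_l^2)\le C\rho_l^2. \tag{10}$$

Put $\alpha=\sum_{l\le L}x_l\boldsymbol\phi_l$ and $\beta=\sum_{l\le L}z_l\boldsymbol\chi_l$. Their Euclidean norms are $\tilde O(1)$ and their largest entries are $\tilde o(1)$. Taking exponentials entrywise, we therefore have $e^\alpha=\mathbf 1+\alpha+\tilde o(1)$ and $e^\beta=\mathbf 1+\beta+\tilde o(1)$ in Euclidean norm. By (8) and (9),

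$$Ae^\beta=\mathbf 1+\sum_{l\le L}\rho_l(\bar\chi_l+z_l)\boldsymbol\phi_l+\tilde o(1)=\mathbf 1-\alpha+\tilde o(1).$$

So $A'=(e^{\alpha_t}A_{ts}e^{\beta_s})$ satisfies $|A'\mathbf 1-\mathbf 1|=\tilde o(1)$. Its column sums are treated in the same way, and $\|A'-A\|=\tilde o(1)$.

**The exact scaling.** Apply Lemma 2 to $A'$ with $\kappa=(1-\rho)/2$. Restoring the normalization $\sum_t\hat\alpha_t=0$ shifts each entry by $\pm\sum_{l\le L}x_l\bar\phi_l=O_p(1/n)$, which is negligible in Euclidean norm. By uniqueness of the scaling,

$$|\hat\alpha-\alpha|+|\hat\beta-\beta|=\tilde o(1),\qquad \max_t|\hat\alpha_t|=o_p(1). \tag{11}$$

Now write

$$n^{1/2}(\hat r-1)=n^{-1/2}\sum_tH(U_t,\cdot)+n^{-1/2}\sum_t(e^{\hat\alpha_t}-1)k(U_t,\cdot).$$

By (3), the first term is $n^{1/2}\sum_{l\le L}\rho_l\bar\phi_l\chi_l+\tilde o(1)$ in $L^2(\pi_Y)$. For any vector $v$ and kernel $\Phi$,

$$\Big\|n^{-1/2}\sum_tv_t\Phi(U_t,\cdot)\Big\|\le|v|\,\Big\{n^{-1}\sum_t\|\Phi(U_t,\cdot)\|^2\Big\}^{1/2}.$$

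In the second term we may therefore replace $e^{\hat\alpha}-\mathbf 1$ by $\alpha$, and $k$ by $1+\sum_{l\le L}\rho_l\phi_l\chi_l$. That term becomes $n^{1/2}\sum_{l\le L}\rho_lx_l\chi_l+\tilde o(1)$. By (9) and (10),

$$n^{1/2}(\hat r-1)=M_n+o_p(1)\ \text{ in }L^2(\pi_Y),\qquad M_n=-n^{1/2}\sum_{l\ge1}z_l\chi_l . \tag{12}$$

The bound in (10) shows that $M_n$ is tight in $L^2(\pi_Y)$. The formula in (10) and $E\{\phi_l(U)\mid Y\}=\rho_l\chi_l(Y)$ show that $\langle M_n,h_0\rangle$ is this block's contribution to $n^{-1/2}\sum_tD_t$.

**Combining the blocks.** Restore the index $j$, and now let $\hat r=\prod_j\hat r_j$ and $M_n=\sum_jM_{nj}$. If $J\ge2$, then (A3), (11) and the law of large numbers in $L^p(\pi_Y)$ give $\|\hat r_j-1\|_p\xrightarrow{p}0$ for every finite $p$. We have

$$\hat r-1-\sum_j(\hat r_j-1)=\sum_j(\hat r_j-1)\Big(\prod_{i<j}\hat r_i-1\Big).$$

By Hölder's inequality, $\|(1+|h|)(\prod_{i<j}\hat r_i-1)\|_2\xrightarrow{p}0$. Together with (12), this gives, for every $J\ge1$,

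$$\big\|(1+|h|)\{n^{1/2}(\hat r-1)-M_n\}\big\|_{L^1(\pi_Y)}=o_p(1). \tag{13}$$

**(a), (b)** Since $\hat\pi_Y=\hat r\pi_Y/E_\pi(\hat r)$, equation (13) proves that the estimators are well defined, proves (a), and gives the expansion in (b). The $D_t$ are stationary square integrable martingale differences. By (4), their average conditional variance tends to $\sigma_*^2(h)$. The martingale central limit theorem completes (b).

**(c)** Apply (5) with all of $U$ regarded as one block; its proof did not use square integrability of $k$. The supremum is then over a larger class, and it equals

$$\langle h_0,P(I-P)^{-1}h_0\rangle=\tfrac12\{\sigma_G^2(h)-\mathrm{Var}_\pi(h)\}.$$

This proves (1), with equality for $J=1$.

Next let $F=(I-K)^{-1}h_0$ and $X=F(Y_2)-KF(Y_1)$, so that $\sigma_{MH}^2(h)=EX^2$. Put $\bar a(y)=E\{a_*(U)\mid Y=y\}$. Since $(U_1,Y_2)\sim\pi$,

$$E(D_1X)=\langle\bar a,F\rangle-\langle\bar a,KF\rangle=\gamma(a_*)=ED_1^2 .$$

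The Cauchy–Schwarz inequality gives $\sigma_*^2(h)\le\sigma_{MH}^2(h)$.

**(d)** Let $S_N(G)=N^{-1}\sum_iG(W_i)\pi_Y(W_i)/g(W_i)$. We have $E|S_N(G)-E_\pi(G)|\le2\|G\|_1$, and the left side tends to zero for each $G\in L^1(\pi_Y)$. It therefore tends to zero uniformly on compact subsets of $L^1(\pi_Y)$. By independence, (13) and tightness of $h_0M_n$,

$$n^{1/2}S_N(h_0\hat r)=n^{1/2}S_N(h_0)+\langle M_n,h_0\rangle+o_p(1),\qquad S_N(\hat r)\xrightarrow{p}1 .$$

The two leading terms are independent and asymptotically normal, with variances $c\sigma_g^2$ and $\sigma_*^2(h)$. ∎

*Proof of Proposition 1.* By (11) and $\hat r_j(Y_s)=e^{-\hat\beta_{sj}}$, the vector $(\hat r(Y_s)-1)_s$ equals $-\sum_j\sum_{l\le L}z_{jl}\boldsymbol\chi_{jl}+\tilde o(1)$ in Euclidean norm. The two hypotheses and the Cauchy–Schwarz inequality give

$$n^{-1/2}\sum_s\omega_sh_0(Y_s)\{\hat r(Y_s)-1\}=\langle M_n,h_0\rangle+o_p(1).$$

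The denominator $n^{-1}\sum_s\omega_s$ tends to one and changes by $O_p(n^{-1/2})$, while $n^{-1}\sum_s\omega_sh_0(Y_s)\xrightarrow{p}0$. The claim follows. ∎

### A.4 Proof of Theorem 2

We use the local asymptotic minimax theorem of Hájek (1972) in the following form. Suppose that the log likelihood ratio of parameter $sn^{-1/2}$ against $0$ is $s\Delta_n-s^2\iota/2+o_p(1)$, where $\Delta_n\xrightarrow{d}\mathcal N(0,\iota)$ and $\iota>0$. For a real functional with derivative $\gamma$ at $0$, every estimator then has local asymptotic minimax risk at least $E\ell(\gamma\iota^{-1/2}\zeta)$.

Fix $a\in\mathcal A$. The derivative of $\theta_{a,s}=E_\pi(he^{sa})/E_\pi(e^{sa})$ at $0$ is $\gamma(a)$. The rule cancels from the likelihood ratio, and each draw comes from an exponential family with bounded statistic $a$. Hence the log likelihood ratio at $sn^{-1/2}$ is

$$\frac{s}{n^{1/2}}\sum_t[a(U_t)-E\{a(U_t)\mid Y_t\}]-\frac{s^2}{2n}\sum_tv_a(Y_t)+O(n^{-1/2}), \tag{14}$$

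uniformly for bounded $s$.

**(a)** For a rule with design $\tau$, the martingale central limit theorem gives the required expansion with $\iota=E_\pi(\tau v_a)$. This is positive because the $f_j$ are positive and $a$ is not constant. Taking the supremum over $a$ proves the bound, and (5) gives $V(1)=\sigma_*^2(h)$.

For the sampler of Theorem 1, $n^{-1/2}\sum_tD_t$ and the normalized first sum in (14) are jointly asymptotically normal. By (4), their covariance is $\gamma(a)$. Let $s_n\to s$. Under the parameters $s_nn^{-1/2}$, Le Cam's third lemma shifts the limit law of $n^{1/2}\{\hat h_*-E_\pi(h)\}$ by $s\gamma(a)$. This equals the limiting shift of the estimand. The error thus has limit $\mathcal N(0,\sigma_*^2(h))$ along every such sequence, and the bound is attained.

**(b)** Put $\iota=\operatorname{ess\,sup}v_a$ and $e_t=\{\iota-v_a(Y_t)\}^{1/2}$. At each step, give the statistician an additional, conditionally independent observation whose law under parameter $s$ is $\mathcal N(se_t,1)$. Every original estimator remains available. In the enlarged experiment, the quadratic term of (14) is exactly $-s^2\iota/2$, and the normalized score has limit $\mathcal N(0,\iota)$. Apply Hájek's theorem and take the supremum over $a$.

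**(c)** Tilting leaves the law of $U$ given $Y$ unchanged. It changes the marginals and the $k_j$ by factors bounded above and below, so (A1) and (A3) persist. The Dirichlet form of $K$ is

$$\tfrac12\int\min\{\pi(u,y)q(z\mid u,y),\,\pi(u,z)q(y\mid u,z)\}\{\chi(z)-\chi(y)\}^2 ,$$

integrated over $u$, $y$ and $z$. Tilting multiplies this by at least $\inf\tau$ and multiplies variances by at most $\sup\tau$. So (A2) persists too.

Apply (13) in the tilted model to the centered function $h_0/\tau$. Its product with $\hat r$ has tilted mean $E_\pi(h_0\hat r)$, and $E_\pi(\hat r)\xrightarrow{p}1$. Its tilted covariance with $a(U)$ is $\gamma(a)$. Thus (5) gives the variance $V(\tau)$, and attainment follows as in (a).

Clearly $V(\tau)\ge V_{\min}$. For the converse, write

$$V(\tau)=\sup_a\{2\gamma(a)-E_\pi(\tau v_a)\},$$

with $a$ in the Hilbert space of additive functions with centered, square integrable components. Fix $0<\epsilon<1$ and restrict to tilts $\tau\ge\epsilon$. Since $E_\pi(v_a)\ge c\sum_j\|a_j\|^2$ for some $c>0$, the supremum may be taken over one fixed, weakly compact ball.

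The expression in braces is concave and weakly upper semicontinuous in $a$. It is affine and continuous in $\tau\in L^\infty(\pi_Y)$. The minimax theorem of Sion (1958) therefore allows the infimum and supremum to be exchanged:

$$\inf_{\tau\ge\epsilon}V(\tau)=\sup_a\{2\gamma(a)-\epsilon E_\pi(v_a)-(1-\epsilon)\operatorname{ess\,sup}v_a\}\le\frac{V_{\min}}{1-\epsilon}.$$

Let $\epsilon\to0$. ∎

### A.5 Proof of Theorem 3

Fix a block and omit its index. Normalize $\mu$ to a probability measure, so that $\delta\le Z\le1$. Scale $\hat Z$ so that the measure $\nu$ giving mass $1/\{n\hat Z(Y_s)\}$ to each $Y_s$ is a probability measure. With $f_\nu(u)=\int f(u,y)\nu(dy)$, equation (2) becomes

$$\hat Z(y)=n^{-1}\sum_tf(U_t,y)/f_\nu(U_t)\ge\delta .$$

For a function $G$ of $u$, put

$$\mathbb M_nG=n^{-1}\sum_t\Big\{G(U_t)-\int G(u)\,\pi(du\mid Y_t)\Big\}.$$

Let $\Delta=\sup_y|\mathbb M_n\{f(\cdot,y)/f_\nu\}|$. Then $\hat r=\hat Z/Z$ satisfies

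$$\Big|\hat r(y)-\int\Gamma(y,z)\hat r(z)\,\nu(dz)\Big|\le\frac\Delta\delta,\qquad \Gamma(y,z)=\int\frac{f(u,z)}{f_\nu(u)}\,\pi(du\mid y).$$

Here $\Gamma\ge\delta$ and $\int\Gamma(y,z)\nu(dz)=1$. Writing $\mathrm{osc}=\sup-\inf$, we obtain $\mathrm{osc}\,\hat r\le(1-\delta)\,\mathrm{osc}\,\hat r+2\Delta/\delta$. Since $\hat r\ge\delta$, it follows that

$$\mathrm{osc}\log\hat r\le2\Delta/\delta^3. \tag{15}$$

To remove the dependence of $\Delta$ on the random measure $\nu$, expand $1/f_\nu=\sum_{m\ge0}(1-f_\nu)^m$ and write each power as an integral against $\nu^{\otimes m}$. This gives $\Delta\le\sum_m\Delta_m$, where

$$\Delta_m=\sup_{y_0,\dots,y_m}\Big|\mathbb M_n\Big\{f(\cdot,y_0)\prod_{i=1}^m(1-f(\cdot,y_i))\Big\}\Big| .$$

The function in braces is bounded by $(1-\delta)^m$. It is Lipschitz in its $(m+1)d$ parameters, in the maximum norm, with constant $2\Lambda(m+1)(1-\delta)^m$. The Azuma–Hoeffding inequality makes the increments of this process sub-Gaussian. Dudley's entropy bound on a subset of the unit cube then gives

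$$E\Delta_m\le Cn^{-1/2}(1-\delta)^m\{1+\Lambda d^{1/2}(m+1)^{3/2}\},$$

with $C$ universal. Summing over $m$ yields $E\Delta\le C\delta^{-5/2}(1+\Lambda d^{1/2})n^{-1/2}$.

Finally, $\hat\pi_Y/\pi_Y$ has mean one under $\pi_Y$, so $\sup_y|\log(\hat\pi_Y/\pi_Y)|\le\sum_j\mathrm{osc}\log\hat r_j$. Now apply (15). ∎
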